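# Bracket Search for Locally Optimal Triangulation with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the median reprojection error is a standard way to triangulate a point from $N$ views that contain outliers. The locally optimal method of Zhang, Chin and Suter spends $O(N^2\log N)$ time on each iteration, and has no bound on the number of iterations. We bound the total cost of reaching an *exact* local minimum. The point ranges over a bounded polytope in front of the cameras, arithmetic is exact, and the data are non-degenerate, which we show holds for almost all measurements. For the $\ell_\infty$ or $\ell_1$ image norm, we find a local minimum in $O(N\log^4N)$ expected time. For these norms and for $\ell_2$, we find one that is no worse than a given starting point in $O(N^{3/2}\log N)$ expected time, or deterministically by solving at most $N+2$ minimax problems. Finally, for $\ell_\infty$ or $\ell_1$, well-conditioned cameras and fixed $\varepsilon>0$, near-linear expected time suffices for a local minimum that is, with high probability, within a factor $1+\varepsilon$ of the global minimum.

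## 1. Introduction

In triangulation we are given cameras $\mathbf P_1,\dots,\mathbf P_N\in\mathbb R^{3\times4}$ and measured images $\mathbf u_1,\dots,\mathbf u_N\in\mathbb R^2$ of an unknown point. The $i$-th reprojection error of a candidate $\mathbf x\in\mathbb R^3$ is

$$r_i(\mathbf x)=\|\mathbf u_i-\pi_i(\mathbf x)\|_p,\qquad \pi_i(\mathbf x)=\frac{\mathbf P_i^{1:2}\tilde{\mathbf x}}{\mathbf P_i^{3}\tilde{\mathbf x}},\tag{1}$$

where $\tilde{\mathbf x}$ is homogeneous and superscripts select rows. The largest error is quasiconvex and easy to minimize, but one false match can determine its minimizer. The least median of squares (LMS) criterion [17] asks instead for

$$\min_{\mathbf x\in X}f(\mathbf x),\qquad f(\mathbf x)=\text{the $K$-th smallest of }r_1(\mathbf x),\dots,r_N(\mathbf x),\tag{2}$$

where $K=\lceil N/2\rceil$ and $X$ lies in front of the cameras. The function $f$ can have many local minima. We ask how quickly one of them can be found.

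**Existing algorithms for LMS.** Random sampling and the relaxation of Ke and Kanade [11] do not guarantee local optimality. Li [13] finds the global minimum by enumerating bases, following Matoušek [14]. Chan [5] gives faster methods for linear constraints in two and three dimensions. Enumeration is expensive at the median, since generic LMS regression with three parameters already has $\Theta(N^3)$ local minima [12]. Greedy removal of active measurements [12, 18] is cheaper. However, a removed measurement may fit the final estimate, which then need not be locally optimal. For regression there are also first-order and mixed-integer methods [4].

The closest work is the Q-sweep algorithm of Zhang, Chin and Suter [19], a descent method with an $O(N^2\log N)$ exact line search. Their Theorem 3 states that it converges to a local minimum, for $p=\infty$ and non-degenerate data. It gives neither finite termination nor a rate. We know of no earlier subquadratic bound for finding a local minimum of (2).

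**Our contributions.** We give an algorithm, *bracket search*, in four versions. For non-degenerate data and a bounded polytope $X$ (Sec. 2), every version always stops at an exact local minimizer $\hat{\mathbf x}$ of (2). In Table 1, $\mathbf x_0$ is an arbitrary starting point and $f^*$ is the global minimum.

| Method | $p$ | Cost | Further guarantee |
|---|---|---|---|
| Q-sweep [19] | $\infty$ | $O(N^2\log N)$ **per iteration** | no worse than $\mathbf x_0$ |
| Theorem 1(a) | $1,2,\infty$ | at most $N+2$ minimax problems | no worse than $\mathbf x_0$; deterministic |
| Theorem 1(b) | $1,2,\infty$ | $O(N^{3/2}\log N)$ | no worse than $\mathbf x_0$ |
| Theorem 1(c) | $1,\infty$ | $O(N\log^4N)$ | none |
| Theorem 2 ($\kappa$-conditioned cameras) | $1,\infty$ | $O(\kappa^6\varepsilon^{-3}N\log^{10}N)$ | $f(\hat{\mathbf x})\le(1+\varepsilon)f^*$ with high probability |

*Table 1. Our times are expected totals. One minimax problem takes $O(N)$ expected time.*

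**Differentiation against line search.** Bracket search works with the number of measurements that a minimax solution fits. It keeps one solution that fits too few and one that fits too many, and closes the gap between them. Growing a set of inliers recalls the forward search in statistics [3]. Adding the constraint that raises the optimum least is the step in Matoušek's proof that bases are connected [14]. The new elements are the two-sided bracket, which permits descent from a given point, and a sampling schedule that closes it in $O(\log^2N)$ rounds.

## 2. Background

Throughout, $N\ge2$, $p\in\{1,2,\infty\}$ and $[N]=\{1,\dots,N\}$. We write $G+h$ for $G\cup\{h\}$. The errors have the form $r_i(\mathbf x)=\|\mathbf A_i\mathbf x+\mathbf b_i\|_p/(\mathbf c_i^T\mathbf x+d_i)$, where the denominator is the depth. At positive depth, $r_i(\mathbf x)\le t$ means that $\mathbf x$ lies in the convex set

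$$C_i(t)=\{\mathbf x:\ \|\mathbf A_i\mathbf x+\mathbf b_i\|_p-t(\mathbf c_i^T\mathbf x+d_i)\le0\}.\tag{3}$$

For $p\in\{1,\infty\}$ this set is defined by four linear inequalities.

**Domain.** The set $X$ is the nonempty intersection of a bounding box with $O(N)$ closed half-spaces, and all depths are positive on $X$. The formulation in [19] uses the whole open region of positive depth, where a local minimum need not exist. For example, if three equally oriented cameras measure rays on distinct parallel lines, then $f$ strictly decreases in their common direction. A local minimizer in the interior of $X$ is also one for the open region.

**Minimax problems.** A *pair* $w=(t,\mathbf x)\in[0,\infty)\times X$ has *level* $t$ and *location* $\mathbf x$. It *fits* the indices in

$$I(w)=\{i:r_i(\mathbf x)\le t\}.$$

Order pairs lexicographically by $\prec$, level first. For $G\subseteq[N]$, let $z(G)$ be the least pair that fits $G$. It exists by compactness, and we call it an *optimum*. By definition,

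$$G\subseteq I(w)\ \Rightarrow\ z(G)\preceq w,\qquad\quad G\subseteq G'\subseteq I(z(G))\ \Rightarrow\ z(G')=z(G).\tag{4}$$

In particular, $z$ is monotone under inclusion.

Computing $z(G)$ is a quasiconvex program in fixed dimension with $O(N)$ constraints. Such a program takes an expected $O(N)$ operations on constant-size subproblems [2, 8]. We call this computation a *solve*. We use the usual real RAM, in which semialgebraic problems of constant size have unit cost.

A set $B$ is a *basis* if $z(B')\prec z(B)$ for all $B'\subsetneq B$. A minimal subset of $G$ with optimum $z(G)$ is a basis. The following bound is standard, and its constant is unimportant here.

**Lemma 1.** *A basis has at most 8 elements. Hence there are at most $(N+1)^8$ optima.*

*Proof.* Let $G\neq\emptyset$ and $z(G)=(t,\mathbf x)$. The convex sets $\{\mathbf x'\in X:r_i(\mathbf x')<t\}$, $i\in G$, have no common point. Nor do the convex sets $\{\mathbf x'\in X\cap C_i(t):\mathbf x'<_{\rm lex}\mathbf x\}$, $i\in G$. By Helly's theorem, each family has at most four members with no common point. Together their indices form a subset of $G$ with optimum $z(G)$. ∎

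**Definition 1 (Non-degeneracy).** *The data are non-degenerate if distinct bases have distinct optima.*

This is Matoušek's condition [14], which is also the one invoked in [19].

**Lemma 2.** *For fixed cameras and fixed $X$, almost every $(\mathbf u_1,\dots,\mathbf u_N)\in\mathbb R^{2N}$ is non-degenerate.*

*Proof.* Let distinct bases $B,B'$ have the same optimum $(t,\mathbf x)$. Exchanging their names if necessary, choose $h\in B\setminus B'$. We claim that $r_h(\mathbf x)=t$.

Suppose $r_h(\mathbf x)<t$. Let $(t',\mathbf x')=z(B\setminus\{h\})\prec(t,\mathbf x)$, and let $\mathbf x''=\mathbf x+\lambda(\mathbf x'-\mathbf x)$ with $\lambda\in(0,1)$ so small that $r_h(\mathbf x'')<t$. If $t'=t$, then $(t,\mathbf x'')$ fits $B$ and precedes $(t,\mathbf x)$. If $t'<t$, convexity of the expression in (3) gives $r_i(\mathbf x'')<t$ for the other $i\in B$ too. Both cases contradict the definition of $z(B)$.

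Thus $\|\mathbf u_h-\pi_h(\mathbf x)\|_p=t$, where $(t,\mathbf x)=z(B')$ does not depend on $\mathbf u_h$. With the other measurements fixed, this confines $\mathbf u_h$ to a null set. The condition is semialgebraic, so Fubini's theorem applies. A finite union over $(B',h)$ finishes the proof. ∎

We assume non-degeneracy from now on.

## 3. Locally optimal LMS triangulation by bracket search

**Definition 2.** *An optimum $w$ is light, exact or heavy according as $|I(w)|<K$, $|I(w)|=K$ or $|I(w)|>K$.*

The algorithm looks for an exact optimum. It stores a *forced set* $F$, an optimum $y$ called the *witness*, and a marker $e$ that is an index or null. Its invariant is

$$z(F)\text{ is light},\quad y\text{ is heavy},\quad F\subseteq I(y),\quad y=z(F+e)\text{ if }e\ne\text{null}.\tag{5}$$

Let $J=\lceil\log_2N\rceil$ and $q_j=\min(1,2^j/N)$. For $0\le j\le J$, the sample $R_j$ contains each index independently with probability $q_j$. In phase $j$, the set of *available* indices is

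$$V=(R_j\cap I(y))\setminus(F\cup\{e\}),$$

always evaluated in the current state.

**Algorithm 1** Bracket search from $\mathbf x_0\in X$.

1. If $z(\emptyset)$ is not light, return its location.
2. Set $F\leftarrow\emptyset$, $e\leftarrow$ null and $y\leftarrow z\big(I(f(\mathbf x_0),\mathbf x_0)\big)$. If $y$ is exact, return its location.
3. For each phase $j=0,\dots,J$, repeat the following *round* while $V\neq\emptyset$:
   - Call `JUMP`.
   - While $V\ne\emptyset$ and $F$ has not grown in this round, pick $h\in V$ and call `TEST`$(h)$.

**Algorithm 2** `TEST`$(h)$.

1. Compute $w=z(F+h)$.
2. If $w$ is exact, stop the search and return its location.
3. If $w$ is light, set $F\leftarrow I(w)\cap I(y)$. This is a *growth*.
4. If $w$ is heavy, set $y\leftarrow w$ and $e\leftarrow h$. This is a *descent*.

The routine `JUMP` may replace $y$ and $e$ subject to (5), and may name the first index to be tested. It never changes $F$. Sections 3.1 and 3.2 hold for any such routine.

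### 3.1. Testing a measurement

**Lemma 3.** *If $(t,\mathbf x)$ is an exact optimum, then $\mathbf x$ is a local minimizer of (2) and $f(\mathbf x)=t$.*

*Proof.* Let $S=I(t,\mathbf x)$. By (4), $z(S)=(t,\mathbf x)$, so $\mathbf x$ minimizes $\max_{i\in S}r_i$ over $X$, with value $t$. All errors outside $S$ exceed $t$ at $\mathbf x$. Since $|S|=K$, continuity gives $f=\max_{i\in S}r_i$ near $\mathbf x$. ∎

**Lemma 4.** *If $z(F)$ is light, $z(F+h)$ is heavy and $g\neq h$, then $z(F+g)\ne z(F+h)$.*

*Proof.* Suppose they are equal. By non-degeneracy, a single basis $B$ with this optimum lies in both $F+g$ and $F+h$, and therefore in $F$. Then $z(F+h)=z(B)\preceq z(F)\preceq z(F+h)$. So $z(F)$ is heavy, a contradiction. ∎

**Lemma 5.** *Each test has $w\preceq y$ and preserves (5). A growth keeps all of $F$ and adds $h$. In a sequence of tests with no jump between them, no index is tested twice.*

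*Proof.* Since $F+h\subseteq I(y)$, we have $w\preceq y$. A descent clearly preserves (5).

In a growth, the new set $F'$ satisfies $F+h\subseteq F'\subseteq I(w)$, so $z(F')=w$ is light by (4). Also $F'\subseteq I(y)$. If $e$ is not null, then $F+e\subseteq F'+e\subseteq I(y)$ gives $z(F'+e)=y$. The index $h$ now belongs to the forced set and is never available again.

Suppose instead that $h$ causes a descent to $y_1=z(F_1+h)$. It is unavailable while $e=h$. The marker changes only at the next descent, with some $g\ne h$ and some forced set $F_2\supseteq F_1$. The new witness satisfies

$$z(F_2+g)\preceq y_1=z(F_2+h),$$

and the inequality is strict by Lemma 4. From then on $y\prec z(F_1+h)$, while $F_1\subseteq I(y)$. By (4), $h\notin I(y)$. ∎

### 3.2. Number of rounds

A single growth may add only one index to $F$. However, $F$ always belongs to a fixed family of polynomial size. It therefore cannot gain many sampled indices without gaining proportionally many others. The argument is of the $\varepsilon$-net type [10].

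**Lemma 6.** *Let $\Lambda=C\ln N$ for a sufficiently large absolute constant $C$. There is an event $\mathcal E$, determined by $R_0,\dots,R_J$ and of probability at least $1-N^{-10}$, on which every phase $j$ that is reached starts with*

$$q_j(K-|F|)\le2\Lambda\tag{6}$$

*and has at most $4\Lambda+1$ rounds. Whatever the samples, there are $O(N)$ rounds in total, each with at most $N$ tests.*

*Proof.* Every round except the last of its phase ends in a growth. Since $|F|<K$ by (5), Lemma 5 gives the final assertion.

Let $\mathcal I$ consist of $\emptyset$ and the sets $I(w)$ for all optima $w$. Put

$$\mathcal S=\{(I_1\cap I_2)\setminus(I_3\cap I_4):I_1,\dots,I_4\in\mathcal I\}.$$

This family depends only on the data, and $|\mathcal S|=N^{O(1)}$ by Lemma 1. Let $\mathcal E$ be the event that, for all $j$ and all $S\in\mathcal S$,

$$q_j|S|\ge\Lambda\ \Rightarrow\ |R_j\cap S|\ge2,\tag{7}$$

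$$q_j|S|\le2\Lambda\ \Rightarrow\ |R_j\cap S|\le4\Lambda.\tag{8}$$

For $\Lambda\ge2$, Chernoff's inequalities bound the failure probability of each implication by $\exp(-\Lambda/8)$. A union bound gives $\Pr(\mathcal E)\ge1-N^{-10}$ for large $C$.

Assume $\mathcal E$. Every value of $F$ is an intersection of two members of $\mathcal I$. For $j=0$, (6) holds because $q_0K\le1$. For $j\ge1$, the previous phase ended with $V=\emptyset$. Hence $R_{j-1}$ contains at most one element of $I(y)\setminus F$, a set in $\mathcal S$. By (7),

$$q_j(K-|F|)\le2q_{j-1}\,|I(y)\setminus F|<2\Lambda.$$

Now let $F$ and $F'$ be the first and last forced sets of phase $j$. The set $F'\setminus F$ belongs to $\mathcal S$ and has fewer than $K-|F|$ elements. By (6) and (8), at most $4\Lambda$ of them lie in $R_j$. Every growth in the phase adds a new element of $R_j$, so there are at most $4\Lambda$ growths. ∎

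### 3.3. Computing the jump

A round may contain many descents. We give two ways of skipping them.

**Sampled jump.** This rule applies Aldous's idea of sampling before a local descent [1]. Draw $s=\lceil|R_j|^{1/2}\rceil$ indices independently and uniformly from $R_j$. For each drawn $g$, compute $z(F+g)$. If it is heavy and precedes $y$, set $y\leftarrow z(F+g)$ and $e\leftarrow g$. This preserves (5) and never raises $y$.

**Lemma 7.** *Given the samples and the earlier history, a round with the sampled jump uses $O(|R_j|^{1/2})$ solves in expectation.*

*Proof.* Let $H=\{g\in R_j:z(F+g)\text{ is heavy}\}$. By Lemma 4, the values $z(F+g)$ order $H$ strictly. Let $D$ count the $g\in H$ with $z(F+g)\preceq y$ just after the jump. By Lemma 5, the round has at most $D$ descents, and hence at most $D+1$ tests.

If $D>k$, none of the first $k$ elements of $H$ was drawn. Thus $\Pr(D>k)\le\exp(-ks/|R_j|)$. Summing over $k\ge0$ gives $\mathbb E D\le1+|R_j|/s$. The jump itself uses $s$ solves. ∎

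**Nearest jump.** Find $h\in R_j\setminus F$ minimizing $z(F+h)$. Set $y\leftarrow z([N])$ and $e\leftarrow$ null, and test $h$ first. The new witness fits all $N>K$ indices, so (5) holds and $h$ is available.

Such a round has only one test. Indeed, if $h$ causes a descent, any index $g$ that is still available has $z(F+g)\prec z(F+h)$ by (4) and Lemma 4. This contradicts the choice of $h$.

It remains to find $h$ without one solve per candidate. For use in Sec. 4, let $z_Q$ denote the optimum when $X$ is replaced by a subset $Q$.

**Lemma 8.** *Let $p\in\{1,\infty\}$, and let $Q\subseteq X$ be a nonempty polytope given by $O(N)$ inequalities. For $F\subseteq[N]$ and nonempty $U\subseteq[N]$, an index $h\in U$ minimizing $z_Q(F+h)$ can be found in $O(N\log^2N)$ expected time.*

*Proof.* Pick $h\in U$ uniformly and compute $(t,\boldsymbol\xi)=z_Q(F+h)$. Keep only those $g\in U$ with $z_Q(F+g)\prec(t,\boldsymbol\xi)$. Repeat until $U$ is empty, and return the last $h$. Each pass at least halves $|U|$ in expectation, so the expected number of passes is $O(\log N)$. We show how to filter $U$ in $O(N\log N)$ time.

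For $\delta>0$ and $k=1,2,3$, define

$$Q_0=Q\cap\bigcap_{i\in F}C_i(t-\delta),$$

$$Q_k=Q\cap\bigcap_{i\in F}C_i(t)\cap\{\mathbf x:\ x_l=\xi_l\text{ for }l<k,\ \ x_k\le\xi_k-\delta\}.$$

A pair that precedes $(t,\boldsymbol\xi)$ first differs from it in one of four coordinates. Hence $g$ is kept exactly when, for all sufficiently small $\delta$, either $C_g(t-\delta)$ meets $Q_0$ or $C_g(t)$ meets one of $Q_1,Q_2,Q_3$. The four polytopes $Q_k$ do not depend on $g$.

We use two published results:

- The intersection of $n$ half-spaces in $\mathbb R^3$ can be constructed, or found to be empty, in $O(n\log n)$ time [16].
- Two convex polytopes in $\mathbb R^3$ of sizes $m$ and $n$, preprocessed separately in linear time, can be tested for intersection in $O(\log m\log n)$ time [6]. See [15, Ch. 7] for implementation details.

Construct and preprocess $Q_0,\dots,Q_3$ once. Each set $C_g(\cdot)$, clipped to the bounding box, has constant size. Each $g$ is therefore decided in $O(\log N)$ time.

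We treat $\delta$ as a symbolic infinitesimal, as in [7]. To avoid lower-dimensional polytopes, we relax every inequality by a second infinitesimal $\delta'\ll\delta$. By Farkas' lemma this leaves infeasible systems infeasible, and it makes feasible ones full-dimensional. Both algorithms branch on signs of bounded-degree polynomials in the coefficients of $O(1)$ inequalities. Each sign is read from the leading term in $\delta,\delta'$ in constant time. ∎

### 3.4. Termination at a local minimum

**Theorem 1.** *Let $X$ be as in Sec. 2, let the data be non-degenerate, and let $\mathbf x_0\in X$. Each of the following versions of Algorithm 1 always stops and returns an exact local minimizer $\hat{\mathbf x}$ of (2).*

*(a) For $p\in\{1,2,\infty\}$, run only phase $J$, omit the jumps, and always test the smallest available index. This deterministic search uses at most $N+2$ solves, and $f(\hat{\mathbf x})\le f(\mathbf x_0)$.*

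*(b) For $p\in\{1,2,\infty\}$, use the sampled jump. The expected number of solves is $O(\sqrt N\log N)$, the expected time is $O(N^{3/2}\log N)$, and $f(\hat{\mathbf x})\le f(\mathbf x_0)$.*

*(c) For $p\in\{1,\infty\}$, use the nearest jump. The expected time is $O(N\log^4N)$.*

*Proof.* The level of $z(\emptyset)$ is zero, so a point returned in Step 1 has $f=0$ and is a global minimizer. The optimum in Step 2 fits at least $K$ indices and has level at most $f(\mathbf x_0)$. It is either exact, or heavy with (5) satisfied.

By Lemma 6 there are finitely many tests. In phase $J$ we have $R_J=[N]$, so

$$|V|\ge(K+1)-(K-1)-1=1$$

at all times. This phase can therefore end only by finding an exact optimum. Lemma 3 gives local optimality.

In (a) and (b) the witness never rises, and each tested optimum is at most the witness. Hence $f(\hat{\mathbf x})\le f(\mathbf x_0)$. In (a) there are two initial solves and, by Lemma 5, at most $N$ tests.

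For the remaining bounds, condition on the samples. Maintaining $F$, $I(y)$ and $V$ costs $O(N)$ per solve or phase. Outside $\mathcal E$ the conditional expected time is $O(N^3)$, which contributes $O(1)$ to the expectation. On $\mathcal E$, Lemmas 6 and 7 bound the conditional expected number of solves in (b) by $O(\Lambda\sum_j|R_j|^{1/2})$, in addition to the initial two. By Jensen's inequality,

$$\sum_{j=0}^J\mathbb E|R_j|^{1/2}\le\sum_{j=0}^J2^{j/2}=O(\sqrt N),$$

which proves (b). In (c) there are $O(\log^2N)$ rounds on $\mathcal E$. Each uses Lemma 8 once, with $Q=X$, and $O(1)$ further solves. ∎

**Other residuals.** The counts of solves in (a) and (b) use only (4), continuity, non-degeneracy and, for (b), a polynomial bound on the number of optima. They therefore hold for any non-degenerate family of continuous, nonnegative quasiconvex residuals on a compact convex subset of $\mathbb R^d$. In (b), $d$ must be fixed, and $2d+2$ replaces 8 in Lemma 1. The bound $N+2$ holds in every dimension.

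## 4. Results for well-conditioned cameras

The nearest jump discards the old witness, so Theorem 1(c) does not control the value of the minimum it finds. We can control this value when every displacement of the point is visible in most images.

**Definition 3 (Conditioning).** *The cameras are $\kappa$-conditioned on $X$ with scale $L$, where $\kappa\ge1$ and $L>0$, if for all $\mathbf x,\mathbf x'\in X$:*

- *$\|\pi_i(\mathbf x)-\pi_i(\mathbf x')\|_p\le L\|\mathbf x-\mathbf x'\|_2$ for every $i$;*
- *$\|\pi_i(\mathbf x)-\pi_i(\mathbf x')\|_p\ge(L/\kappa)\|\mathbf x-\mathbf x'\|_2$ with fewer than $K/2$ exceptional indices $i$.*

The exceptions may depend on $\mathbf x$ and $\mathbf x'$. The condition does not involve the measurements, so the outliers remain arbitrary. It makes each $r_i$, and hence $f$, $L$-Lipschitz. By the triangle inequality, if at least $K/2$ indices have error at most $\tau$ at both $\mathbf x$ and $\mathbf x'$, then

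$$\|\mathbf x-\mathbf x'\|_2\le2\kappa\tau/L.\tag{9}$$

In this section $p\in\{1,\infty\}$, $0<\varepsilon\le1$, and the cameras are $\kappa$-conditioned with $\kappa$ and $L$ known.

### 4.1. Initialization

A nearly optimal starting point comes from routine sampling and a grid.

**Lemma 9.** *In $O(\kappa^6\varepsilon^{-3}N\log N)$ expected time we can find $\mathbf x_0\in X$ such that $f(\mathbf x_0)\le(1+\varepsilon/4)f^*$ with probability at least $1-N^{-10}$.*

*Proof.* Let $\mathbf x^*$ be a global minimizer, and let $S^*$ consist of $K$ indices with $r_i(\mathbf x^*)\le f^*$. Form $G$ from 31 independent uniform draws from $[N]$, and let $\mathbf x_1$ be the location of $z(G)$. With probability at least $2^{-31}$, all draws lie in $S^*$. Condition on this event. The level of $z(G)$ is then at most $f^*$.

We apply the symmetry argument of [9]. A 32nd uniform draw from $S^*$ is missed by $z(G)$ only if deleting it changes the optimum of all 32 draws. By Lemma 1, at most 8 of the 32 positions have this property. So $z(G)$ misses at most a quarter of $S^*$ in expectation, and fits at least half of $S^*$ with probability at least $1/2$. In that case (9) and the Lipschitz bound give, with $\varphi=f(\mathbf x_1)$,

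$$\|\mathbf x_1-\mathbf x^*\|_2\le2\kappa f^*/L,\qquad f^*\le\varphi\le3\kappa f^*.$$

If $\varphi=0$, take $\mathbf x_1$. Otherwise cover the ball of radius $2\kappa\varphi/L$ about $\mathbf x_1$ by $O(\kappa^6\varepsilon^{-3})$ cubes of diameter at most $\varepsilon\varphi/(12\kappa L)$. In each cube that meets $X$, find a point of $X$ by linear programming and evaluate $f$ there. This takes $O(N)$ expected time per cube. The cube containing $\mathbf x^*$ yields a value at most $f^*+\varepsilon\varphi/(12\kappa)\le(1+\varepsilon/4)f^*$.

One trial thus succeeds with constant probability. Keep the best point from $O(\log N)$ independent trials. ∎

### 4.2. A jump that nearly preserves the level

We must now reach an exact local minimum without losing the quality of $\mathbf x_0$. Put

$$T=(J+1)(4\Lambda+1)=O(\log^2N),\qquad\eta=\frac{\varepsilon}{4T}.$$

**Algorithm 3** Grid jump, with current witness $y=(\tau,\boldsymbol\xi)$.

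1. If $\tau=0$, stop the search and return $\boldsymbol\xi$, where $f=0$. If $|F|<K/2$, skip the remaining steps.
2. Cover the ball of radius $2\kappa\tau/L$ about $\boldsymbol\xi$ by $O(\kappa^3\eta^{-3})$ closed cubes of diameter at most $\eta\tau/(2L)$. Call their nonempty intersections with $X$ *cells*.
3. Choose a point $\mathbf x_Q$ in each cell $Q$. *Keep* $Q$ if the pair $((1+\eta/2)\tau,\mathbf x_Q)$ fits more than $K$ indices.
4. Using Lemma 8, minimize $z_Q(F+h)$ over kept cells $Q$ and $h\in R_j\setminus F$. Let $h$ attain the minimum $\sigma=(t,\mathbf x)$.
5. Set $y\leftarrow z\big(I((1+\eta)\tau,\mathbf x)\big)$ and $e\leftarrow$ null. Test $h$ first.

**Lemma 10.** *Suppose $\tau>0$ and $|F|\ge K/2$. The grid jump is well defined, preserves (5), and leaves a witness of level at most $(1+\eta)\tau$. The round has at most two tests and takes $O(\kappa^3\eta^{-3}N\log^2N)$ expected time.*

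*Proof.* Let $y_0$ be the witness before the jump. We first claim that every heavy optimum $w\preceq y_0$ that fits $F$ is located in a kept cell. Both $w$ and $y_0$ fit $F$ at level at most $\tau$, so (9) places $w$ in some cell $Q$. Every $i\in I(w)$ has $r_i(\mathbf x_Q)\le(1+\eta/2)\tau$ by the Lipschitz bound. Hence $Q$ is kept.

In particular, $y_0$ is located in a kept cell. It also fits some index of $R_j\setminus F$, since the round starts with $V\ne\emptyset$. Thus $\sigma$ exists and $\sigma\preceq y_0$.

The pair $((1+\eta)\tau,\mathbf x)$ fits $F+h$, because $t\le\tau$. It fits more than $K$ indices, by the Lipschitz bound within the kept cell containing $\mathbf x$. So the new witness is heavy, fits $F+h$, and has level at most $(1+\eta)\tau$. This gives (5) and makes $h$ available.

Suppose the first two tests, of $h$ and then $g$, are both descents. By Lemmas 4 and 5,

$$z(F+g)\prec z(F+h)\preceq\sigma\preceq y_0.$$

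By the claim, $z(F+g)$ is located in a kept cell $Q'$. Then $z_{Q'}(F+g)=z(F+g)\prec\sigma$, contradicting Step 4. The round therefore has at most one descent and at most two tests. Its cost is dominated by one use of Lemma 8 per cell. ∎

### 4.3. Local and near-global optimality

**Theorem 2.** *Let $X$ be as in Sec. 2, let $p\in\{1,\infty\}$ and $0<\varepsilon\le1$, and let the data be non-degenerate. Suppose the cameras are $\kappa$-conditioned on $X$, with $\kappa$ and $L$ known. Then Algorithm 1, initialized by Lemma 9 and run with the grid jump, takes $O(\kappa^6\varepsilon^{-3}N\log^{10}N)$ expected time. It always returns an exact local minimizer $\hat{\mathbf x}$ of (2), and*

$$\Pr\big(f(\hat{\mathbf x})\le(1+\varepsilon)f^*\big)\ge1-N^{-9}.$$

*Proof.* The invariant holds by Lemma 10, so termination and local optimality follow as in Theorem 1.

With probability at least $1-2N^{-10}\ge1-N^{-9}$, the initialization succeeds and $\mathcal E$ holds. There are then at most $T$ jumps, and tests never raise the witness. Therefore

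$$f(\hat{\mathbf x})\le(1+\eta)^T(1+\varepsilon/4)f^*\le\exp(\varepsilon/2)f^*\le(1+\varepsilon)f^*.$$

On $\mathcal E$, the rounds with $|F|\ge K/2$ have total expected cost

$$O(T\kappa^3\eta^{-3}N\log^2N)=O(\kappa^3\varepsilon^{-3}N\log^{10}N).$$

A round with $|F|<K/2$ belongs to a phase that starts with $K-|F|>N/4$. By (6), such a phase has $\mathbb E|R_j|=q_jN<8\Lambda$. It has at most $4\Lambda+1$ rounds, each with at most $|R_j|$ tests by Lemma 5. Summing over the $j$ with $q_jN<8\Lambda$, these rounds contribute $O(\Lambda^2)$ solves in expectation.

Outside $\mathcal E$ there are $O(N)$ rounds, each with one jump and at most $N$ tests. Since this has probability at most $N^{-10}$, its contribution is absorbed in the bounds above. Adding the cost in Lemma 9 completes the proof. ∎

## 5. Conclusions

For non-degenerate data on a bounded polytope, an exact local minimum of the median $\ell_\infty$ or $\ell_1$ reprojection error can be found in near-linear expected time. For well-conditioned cameras it can also be made nearly optimal globally. Without conditioning, any starting point can be refined to an exact local minimum in $O(N^{3/2}\log N)$ expected time, also under the Euclidean norm.

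These bounds are asymptotic. We have not optimized the constants or implemented the algorithms. We leave open whether near-linear time is possible for $p=2$, or when the output must be no worse than an arbitrary starting point.
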